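Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Proof of Double-Net Convergence for Hierarchical Variational Inequalities over the Fixed Points of Nonexpansive Semigroups in Hilbert Spaces

We give a short, self-contained proof of Zhu's theorem that an implicit double net $\{x_{s,t}\}$ converges in norm, as $s\to0+$ and then $t\to0+$, to the solution of a hierarchical variational inequality over the fixed points of a nonexpansive semigroup in a Hilbert space. The proof needs no ergodic lemma and no dual variational inequality. We assume that the lower-level inequality is solvable and that the averaging times satisfy $s/\lambda_s\to0$. The latter condition is sharp; the original proof requires $\lambda_s\to\infty$. The inner limit exists for every $t\in(0,1)$ under the bound $\|I-B\|\le1-\tilde\gamma$ that the original proof uses for the strongly positive operator $B$, and for all small $t$ without that bound.

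## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping is a *$\rho$-contraction* if it has Lipschitz constant $\rho\in[0,1)$, and is *nonexpansive* if it has Lipschitz constant $1$. A mapping $G:C\to H$ is *strongly monotone* if, for some $\mu>0$,
$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2,\quad\forall x,y\in C. \tag{1}$$
A bounded linear operator that satisfies (1) on $H$ is *strongly positive with coefficient $\mu$*; it need not be self-adjoint. For $K\subset C$ we write
$$\mathrm{VI}(K,G)=\{x\in K:\langle Gx,x-y\rangle\le0,\ \forall y\in K\}. \tag{2}$$

Implicit double nets for hierarchical problems over the fixed points of one nonexpansive mapping were studied by Moudafi and Maingé [1] and by Xu [2]; see also [3]. Zhu [4, Theorem 5] treated the common fixed points of a semigroup. That proof rests on the ergodic lemma of Shimizu and Takahashi [5], the demiclosedness principle, and Minty's lemma on dual variational inequalities, which it applies three times. Its second half is an instance of Browder–Tikhonov regularization [6–8], but quoting that theory only moves the work elsewhere.

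Here we prove the theorem using only basic Hilbert space facts. There are two simplifications.

* A single expansion of a square bounds the displacement of a point by its distance from the mean of its orbit (Lemma 1). This replaces the ergodic lemma and the invariant balls needed to apply it.
* The inner limits $x_t$ are compared with each other, through the sign of an affine function of one real variable. This proves norm convergence *before* the limit is identified, so continuity suffices to identify it. Minty's lemma, the convexity of the constraint sets, and the existence theory of variational inequalities all drop out.

The statement in [4] omits two assumptions on which its proof relies: $\|I-B\|\le1-\tilde\gamma$, used in [4, (14)], and $\lambda_s\to\infty$, used for [4, (23)]. If either is simply dropped, the statement is false (Remark 6). Theorem 4 below contains Zhu's theorem with these assumptions restored, and weakens both.

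Several ingredients are classical. Lemma 2 is a form of Browder's argument for passing from weak to norm convergence [9], and the one-line computation (13) is Opial's [10]. The case $r=0$, $\theta=1$ of (14) is [4, (43)], and comparing two points of an approximating curve goes back at least to Halpern [11]. The condition $s/\lambda_s\to0$ parallels Suzuki's condition for a scheme without means [12]. The closest work to Lemma 1 that we know is Suzuki's convergence theorem for means over a fixed interval [13]. We have not found the inequality of Lemma 1 in the literature; the example in [14] shows that it fails in general Banach spaces.

## 2. Preliminaries

Bounded sequences in $H$ have weakly convergent subsequences, and $C$ is weakly closed. The metric projection $P_C$ is nonexpansive and satisfies
$$\langle P_Cz-z,P_Cz-y\rangle\le0,\quad\forall z\in H,\ y\in C. \tag{3}$$

A *nonexpansive semigroup* on $C$ is a family of nonexpansive mappings $T(\nu):C\to C$, $\nu\ge0$, such that $T(0)=I$, $T(\nu+h)=T(\nu)T(h)$, and each orbit $\nu\mapsto T(\nu)x$ is continuous. Its set $F$ of common fixed points is closed. For $\lambda>0$, the mean
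$$M_\lambda x=\frac1\lambda\int_0^\lambda T(\nu)x\,d\nu$$
is a nonexpansive self-mapping of $C$ that fixes every point of $F$.

**Lemma 1.** *Let $\{T(\nu)\}_{\nu\ge0}$ be a nonexpansive semigroup on $C$. For all $x\in C$, $\lambda>0$ and $h\ge0$,*
$$\|x-T(h)x\|\le4\Big(1+\frac h\lambda\Big)\|x-M_\lambda x\|. \tag{4}$$

*Proof.* Put $u(\nu)=T(\nu)x-x$, and let $m=\|u(a)\|$ be the maximum of $\|u\|$ on $[0,\lambda]$. Since $T(\min\{a,\nu\})$ is nonexpansive, $\|u(a)-u(\nu)\|\le\|u(|a-\nu|)\|$. Squaring and averaging over $\nu\in[0,\lambda]$ gives
$$m^2-2\langle u(a),M_\lambda x-x\rangle+Q\le Q', \tag{5}$$
where $Q$ and $Q'$ are the averages of $\|u(\nu)\|^2$ and $\|u(|a-\nu|)\|^2$. The variable $|a-\nu|$ runs once through each of $[0,a]$ and $[0,\lambda-a]$, so $Q'\le2Q$ and $Q'\le m^2$. Hence $Q'\le Q+m^2/2$, and (5) yields $m^2/2\le2m\|x-M_\lambda x\|$. Thus $m\le4\|x-M_\lambda x\|$. Finally, with $n=\lfloor h/\lambda\rfloor+1$, we have $\|u(h)\|\le n\|u(h/n)\|\le(1+h/\lambda)m$. $\square$

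A *weak cluster point* of a net $\{u_r\}$ will mean the weak limit of a sequence $\{u_{r_n}\}$ with $r_n\to0+$.

**Lemma 2.** *Let $G:C\to H$ be continuous and strongly monotone, and let $\{u_r\}\subset C$ be defined and bounded for small $r>0$. Suppose that every weak cluster point $w$ satisfies*
$$\limsup_{r\to0+}\langle Gu_r,u_r-w\rangle\le0. \tag{6}$$
*Then $\{u_r\}$ converges in norm as $r\to0+$.*

*Proof.* If $r_n\to0+$ and $u_{r_n}\to w$ weakly, then $u_{r_n}\to w$ in norm, by (6) and
$$\mu\|u_{r_n}-w\|^2\le\langle Gu_{r_n},u_{r_n}-w\rangle-\langle Gw,u_{r_n}-w\rangle.$$
For any weak cluster point $w'$, (6) along $\{r_n\}$ now gives $\langle Gw,w-w'\rangle\le0$. Interchanging $w$ and $w'$ and adding, we get $w=w'$ from (1). By boundedness, every null sequence therefore has a subsequence along which the net converges in norm to this one point. $\square$

## 3. Main Results

**Problem 1.** Let $f:C\to H$ be a $\rho$-contraction, $S:C\to C$ a nonexpansive mapping, and $\{T(\nu)\}_{\nu\ge0}$ a nonexpansive semigroup on $C$ with common fixed point set $F$. Let $A$ and $B$ be strongly positive with coefficients $\tilde\lambda\ge1$ and $\tilde\gamma>0$, and let $\gamma\ge0$ satisfy $\gamma\rho<\tilde\gamma$. Put
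$$G_t=A-t\gamma f-(I-tB)S,\quad 0\le t\le1.$$
The problem is to find
$$x^*\in\mathrm{VI}(\Omega,G_1),\quad\text{where }\Omega=\mathrm{VI}(F,G_0)=\mathrm{VI}(F,A-S). \tag{7}$$

This is Problem 1 of [4], without its restrictions $\tilde\lambda<2$, $\tilde\gamma<1$ and $\gamma\rho>0$. The vector $G_tx$ is affine in $t$ and Lipschitz in $x$, uniformly in $t$. By the Cauchy–Schwarz inequality,
$$\langle G_tx-G_ty,x-y\rangle\ge\mu_t\|x-y\|^2,\qquad\mu_t:=\tilde\lambda-t\gamma\rho-\|I-tB\|. \tag{8}$$

Fix $\tau\in(0,1]$ with $\mu_\tau>0$. Since $\mu_t$ is concave in $t$ and $\mu_0\ge0$, we have $\mu_t>0$ on $(0,\tau]$. Under the bound $\|I-B\|\le1-\tilde\gamma$ of [4], we may take $\tau=1$. In general every small $\tau$ works, because the inequality $b\le(1+b^2)/2$, applied to $b=\|x-tBx\|$ with $\|x\|=1$, gives
$$\|I-tB\|\le1-t\tilde\gamma+\tfrac12t^2\|B\|^2. \tag{9}$$

**Algorithm 3** (Zhu [4]). Given numbers $\lambda_s>0$, define $x_{s,t}\in C$, for $t\in(0,\tau)$ and small $s>0$, by
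$$x_{s,t}=P_C\big[s\big(t\gamma f(x_{s,t})+(I-tB)Sx_{s,t}\big)+(I-sA)M_{\lambda_s}x_{s,t}\big]. \tag{10}$$

By the analogue of (9) for $A$, the right-hand side is Lipschitz in $x_{s,t}$ with constant $s(\tilde\lambda-\mu_t)+\|I-sA\|\le1-s\mu_t+\frac12s^2\|A\|^2$. By Banach's contraction principle, (10) has exactly one solution whenever $s\|A\|^2<2\mu_t$.

**Theorem 4.** *In the setting of Problem 1, assume that $\Omega\ne\emptyset$ and that $s/\lambda_s\to0$ as $s\to0+$. Let $\tau\in(0,1]$ satisfy $\mu_\tau>0$. Then, for each $t\in(0,\tau)$, the net $\{x_{s,t}\}$ converges in norm as $s\to0+$ to a point $x_t\in\mathrm{VI}(F,G_t)$. Problem 1 has a unique solution $x^*$, and $x_t\to x^*$ in norm as $t\to0+$.*

Zhu's theorem is the case $\lambda_s\to\infty$, $\|I-B\|\le1-\tilde\gamma$, $\tau=1$.

*Proof.* **The limit $s\to0+$.** Fix $t\in(0,\tau)$ and write $x=x_{s,t}$, $v=M_{\lambda_s}x$ and $e=x-v$. Then (10) reads
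$$x=P_C[v-s(G_tx-Ae)]. \tag{11}$$
Let $y\in F$. Squaring $\|v-y\|\le\|x-y\|$ gives $\langle e,x-y\rangle\ge\frac12\|e\|^2$. By (3) and (11), $\langle e+sG_tx-sAe,x-y\rangle\le0$. Therefore
$$\langle G_tx,x-y\rangle\le\|A\|\,\|e\|\,\|x-y\|-\frac{\|e\|^2}{2s}\le\frac s2\|A\|^2\|x-y\|^2,\quad\forall y\in F. \tag{12}$$

With (8), this gives $(\mu_t-\frac s2\|A\|^2)\|x-y\|\le\|G_ty\|$. Since $F\ne\emptyset$, the vectors $x$, $v$ and $G_tx$ stay bounded as $s\to0+$. As $v=P_Cv$, (11) shows that $\|e\|\le s\|G_tx-Ae\|=O(s)$. By Lemma 1, for each $h\ge0$,
$$\|x-T(h)x\|=O(s+s/\lambda_s)\to0.$$

Suppose that $s_n\to0+$ and $z_n:=x_{s_n,t}\to w$ weakly. Then $w\in C$ and $\|z_n-T(h)w\|\le\|z_n-w\|+o(1)$, so
$$\|w-T(h)w\|^2=\lim_{n\to\infty}\big(\|z_n-T(h)w\|^2-\|z_n-w\|^2\big)\le0. \tag{13}$$
Thus $w\in F$, and (12) applies with $y=w$. By Lemma 2, $x_{s,t}$ converges in norm to some $x_t\in F$. Letting $s\to0+$ in (12) gives $x_t\in\mathrm{VI}(F,G_t)$.

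**The limit $t\to0+$.** Let $0\le r<t<\tau$ and $y\in\mathrm{VI}(F,G_r)$. Since $\mu_r\ge0$,
$$\langle G_rx_t,x_t-y\rangle\ge\langle G_ry,x_t-y\rangle\ge0\ge\langle G_tx_t,x_t-y\rangle.$$
So the affine function $\theta\mapsto\langle G_\theta x_t,x_t-y\rangle$ is nonnegative at $r$ and nonpositive at $t$. Hence
$$\langle G_\theta x_t,x_t-y\rangle\le0,\quad\forall\theta\in[t,1]. \tag{14}$$

Take $\theta=\tau$. With $r=0$ and $y\in\Omega$, (8) and (14) give $\mu_\tau\|x_t-y\|\le\|G_\tau y\|$, so $\{x_t\}$ is bounded. For fixed $t$, (14) also holds with $y=x_r$ for every $r\in(0,t)$. Being affine in $y$, it remains true when $y$ is any weak cluster point of $\{x_r\}$. Lemma 2 with $G=G_\tau$ now shows that $x_t$ converges in norm to some $x^*\in F$.

Letting $t\to0+$ in $\langle G_tx_t,x_t-y\rangle\le0$, $y\in F$, gives $x^*\in\Omega$. Letting $t\to0+$ in (14), with $\theta=1$ and $y\in\Omega$, gives $x^*\in\mathrm{VI}(\Omega,G_1)$.

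Finally, let $z$ and $z'$ solve (7). Then $\langle G_\theta z,z-z'\rangle\le0$ for $\theta=0$ and $\theta=1$, hence for $\theta=\tau$. Interchanging $z$ and $z'$ and adding gives $\mu_\tau\|z-z'\|^2\le0$, so $z=z'$. $\square$

The choice $A=I$ gives the scheme of [4, Corollary 6]. The minimum norm result [4, Corollary 7] takes the following form.

**Corollary 5.** *Let $S$ and $\{T(\nu)\}_{\nu\ge0}$ be as in Problem 1. Assume that $\Omega=\mathrm{VI}(F,I-S)\ne\emptyset$ and that $s/\lambda_s\to0$. Then the net*
$$x_{s,t}=P_C\big[s(1-t)Sx_{s,t}+(1-s)M_{\lambda_s}x_{s,t}\big],\quad s,t\in(0,1),$$
*converges in norm, as $s\to0+$ and then $t\to0+$, to the element of $\Omega$ of least norm.*

*Proof.* Take $A=B=I$, $\tilde\lambda=\tilde\gamma=1$, $f=0$ and $\gamma=0$. Then $G_1=I$ and $\mu_1=1$, so Theorem 4 applies with $\tau=1$. For $y\in\Omega$, the inequality $\langle x^*,x^*-y\rangle\le0$ gives $\|y\|^2\ge\|x^*\|^2+\|y-x^*\|^2$. $\square$

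**Remark 6.** The following examples explain the hypotheses on $\lambda_s$ and $\tau$. In both, $H=C=\mathbb R$, $A=I$, $\tilde\lambda=\gamma=1$, $\tilde\gamma=\frac12$ and $\rho=\frac14$. Both have $\Omega=\{0\}$ and satisfy all the hypotheses printed in [4].

(i) *The condition $s/\lambda_s\to0$ cannot be weakened.* Let $T(\nu)x=\exp(-\nu)x$, $B=I$ and $S\equiv f\equiv1$. Then $F=\{0\}$, and $M_{\lambda_s}$ is multiplication by a number $c_s\in[1-\lambda_s/2,1]$. Therefore
$$x_{s,t}=\frac{s}{1-c_s+sc_s}\ge\frac{s}{s+\lambda_s/2},$$
and convergence to a point of $F$ forces $s/\lambda_s\to0$.

(ii) *The whole range $t\in(0,1)$ requires a restriction on $B$.* Let $T(\nu)=I$, $S=-I$, $B=\frac{15}4I$ and $f(x)=\frac x4+1$. At $t=\frac12$, equation (10) becomes $x=x+\frac s2$, which has no solution for any $s>0$.
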